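\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nc}{n_{\mathrm c}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ob}{\mathcal O}

\title{Heisenberg-Limited Global Optimal Control of\\ Open Quantum Systems with Bounded Pulse Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Lindblad equation with sparse, time-independent operators of norm at most one and $\nc$ control fields. The task is to maximize an observable at time $T\ge1$ minus an energy penalty of weight $\alpha\le\nc T$. He et al.\ gave quantum algorithms that reach first- and second-order $\epsilon$-stationary points at costs proportional to $\epsilon^{-23/8}$ and $\epsilon^{-5}$. We give a hybrid algorithm whose output is within $\epsilon$ of the \emph{global} maximum and is also a second-order $\epsilon$-stationary point. When the other parameters are fixed, its queries, gates and classical operations all scale as $1/\epsilon$ up to poly-logarithmic factors. The full cost is $(R+\log(2\nc T/\epsilon))^{O(R^4)}/\epsilon$ times a polynomial in the number of qubits and the remaining parameters, where $R=\sqrt{\nc T/\alpha}$ measures the pulse area that the penalty allows. The algorithm is thus efficient for bounded $R$, and exponential in a power of $R$ in general.

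Neither the factor $1/\epsilon$ nor an exponential dependence on $R$ can be avoided. For $\nc\ge3$, large $R$ and small $\epsilon$, we prove that global optimization needs $2^{\Omega(R)}/\epsilon$ queries. A second algorithm, with a $1/\epsilon^2$ dependence and unrestricted classical post-processing, attains the query exponent $O(R)$. The main technical step shows that the gradient at a random pulse moves toward the optimal control with a probability bounded below in terms of $R$ alone.
\end{abstract}

\section{Introduction}
Designing pulses that bring a noisy quantum device into a useful state is a basic task in quantum technology \cite{koch}. With a Markovian environment, the state of an $n$-qubit device obeys the Lindblad equation \cite{lindblad,gks}
\begin{equation}\label{eq:lindblad}
\frac{d\rho}{dt}=\cL_0\rho-i\sum_{\beta=1}^{\nc}u_\beta(t)[\mu_\beta,\rho],\qquad
\cL_0\rho=-i[H_0,\rho]+\sum_{j=1}^m\Big(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Big),
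\end{equation}
with $\rho(0)=\rho_0$. Given an observable $\Ob$, one looks for real controls $u=(u_\beta)$ that solve
\begin{equation}\label{eq:qoc}
\max_{u\in L^2}f(u),\qquad f(u)=\tr\big(\Ob\rho(T)\big)-\alpha\sum_{\beta=1}^{\nc}\int_0^T u_\beta(t)^2\,dt .
\end{equation}

We use the input model of He, Li, Li, Li, Wang and Wang \cite{he}. The operators $H_0,\mu_\beta,L_j,\Ob$ are $s$-sparse, and oracles return the positions and values of their nonzero entries. A further oracle on $O(n)$ qubits prepares a purification of $\rho_0$. Query bounds count the calls to each oracle, including controlled and inverse calls.

Assume that all operators have norm at most one and that $\alpha\ge2/T$. The main theorem of \cite{he} then finds first- and second-order stationary points of \eqref{eq:qoc} with
\begin{equation}\label{eq:old}
\tO\big(\nc\|\cL\|_{\mathrm{be},1}T\Delta_f/\epsilon^{23/8}\big)\quad\text{and}\quad
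\tO\big(\nc\|\cL\|_{\mathrm{be},1}T^{7/4}\Delta_f/\epsilon^{5}\big)
\end{equation}
queries. Here $\|\cL\|_{\mathrm{be},1}$ is the time integral of the block-encoding norm, and $\Delta_f$ is the initial optimality gap. Two things are left open. A stationary point can be far worse than the best control. Also, both exponents are well above the Heisenberg scaling $1/\epsilon$ of a single evaluation of $f$.

Call $u$ \emph{$\epsilon$-optimal} if $f(u)\ge\max f-\epsilon$, the maximum being over all square-integrable controls. Call it a \emph{second-order $\epsilon$-stationary point} if
\[
\|\nabla f(u)\|\le\epsilon,\qquad \nabla^2f(u)\preceq\sqrt{\varrho\epsilon}\,I,
\]
where $\varrho=(4\nc T)^{3/2}$ bounds the Lipschitz constant of the Hessian. Derivatives are taken in $L^2$, so these conditions do not refer to a time grid.\footnote{In \cite{he} the gradient is the Euclidean vector of derivatives along hat functions with spacing $\delta t$. Its norm is at most $\sqrt{\delta t}$ times the $L^2$ norm used here.}

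\paragraph*{Main contributions}
Our bounds are expressed through
\[
R=\sqrt{\nc T/\alpha},\qquad \Lambda=R+\log(2\nc T/\epsilon).
\]
Any control that does at least as well as $u=0$ has total pulse area $\sum_\beta\int|u_\beta|\le\sqrt2R$, by the Cauchy--Schwarz inequality. A bound on $R$ does not restrict the drift or the dissipation, and it allows long horizons if $\alpha$ grows with $T$. Our algorithm has three parts:
\begin{enumerate}
\item a random search that comes close to a global maximizer with a probability bounded below in terms of $R$ alone;
\item an exact reduction of the nearby problem to an analytic function of $O(R^4)$ variables;
\item an interpolation of this function from Lindblad simulations, followed by classical polynomial optimization.
\end{enumerate}
In our results, $\tO$ hides factors polynomial in $m$, $s$ and $\Lambda$.

\begin{theorem}[main theorem]\label{thm:main}
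Assume $\|H_0\|,\|\mu_\beta\|,\|L_j\|,\|\Ob\|\le1$, $T\ge1$, $0<\alpha\le\nc T$ and $0<\epsilon\le1/2$.\footnote{If $\alpha>\nc T$, replacing $\mu_\beta,u,\alpha$ by $R\mu_\beta,u/R,\nc T$ gives an equivalent problem with $R=1$. Gradients and Hessians are then multiplied by $R$ and $R^2$.} There is a quantum algorithm that, with probability at least $2/3$, outputs a piecewise polynomial control that is
\begin{itemize}
\item $\epsilon$-optimal, using $\Lambda^{O(R^4)}\,\tO\big(T/\epsilon+\nc^{3/2}T^2/\sqrt\epsilon\big)$ queries; or
\item both $\epsilon$-optimal and a second-order $\epsilon$-stationary point, using $\Lambda^{O(R^4)}\,\tO\big(\nc^{3/2}T^{5/2}/\epsilon\big)$ queries.
\end{itemize}
In both cases it uses $\Lambda^{O(R^4)}\poly(n,\nc,T,m,s)/\epsilon$ additional gates and classical operations.
\end{theorem}

For each fixed choice of $\nc,T,\alpha,m,s$, the exponents $23/8$ and $5$ in \eqref{eq:old} both drop to $1$, and the output becomes globally optimal. For bounded $R$, this holds with polynomial dependence on all the other parameters. The condition $\alpha\ge2/T$ is not needed.

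The price is the dependence on $R$, which can be as large as $T\sqrt{\nc/2}$ in the setting of \cite{he}. If $R$ is large, $\epsilon$ is moderate and stationarity is all one wants, then \eqref{eq:old} remains the smaller bound. The next theorem shows that global optimality must cost exponentially in $R$, and that the exponent of $\epsilon$ is optimal.

\begin{theorem}[lower bounds]\label{thm:lower}
There is an absolute constant $R_0$ such that the following holds for $\epsilon\le10^{-3}$. It concerns quantum algorithms that succeed with probability at least $2/3$ on all instances with operators of norm at most one and $s\le2$.
\begin{enumerate}
\item For every $\nc\ge3$, $T\geq1$ and $\alpha$ with $R\ge R_0$, finding an $\epsilon$-optimal control needs $\Omega(2^{R/200}/\epsilon)$ queries.
\item For $\nc=1$, $T=2$ and $\alpha=1$, finding $u$ with $\|\nabla f(u)\|\le\epsilon$ needs $\Omega(1/\epsilon)$ queries.
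\end{enumerate}
\end{theorem}

The linear growth of this exponent in $R$ can be matched if only queries are counted.

\begin{theorem}\label{thm:sample}
Under the assumptions of Theorem~\ref{thm:main}, an $\epsilon$-optimal control can be found with probability at least $2/3$ using $2^{O(R)}\,\tO(\nc T^2/\epsilon^2)$ queries and unrestricted classical computation.
\end{theorem}

Thus for $\nc\ge3$, $R\ge R_0$ and fixed $\epsilon\le10^{-3}$, the query complexity of global control is $2^{\Theta(R)}$ up to factors polynomial in $\nc,T,m,s$. Our algorithm also handles the target-state objective, which was posed as an open question in \cite{he}.

\begin{corollary}\label{cor:target}
Keep the assumptions of Theorem~\ref{thm:main}, and suppose that an oracle on $O(n)$ qubits prepares a purification of $\bar\rho$. Then $\|\rho(T)-\bar\rho\|_F^2+\alpha\sum_\beta\int u_\beta^2$ can be minimized globally to within $\epsilon$, with probability at least $2/3$, at the cost given in the first item of Theorem~\ref{thm:main}.
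\end{corollary}

\paragraph*{Techniques}
After rescaling, the stationary controls are the fixed points of a map $\Phi$ proportional to the gradient of $\tr(\Ob\rho(T))$.
\begin{itemize}
\item In Section~\ref{sec:regularity} we bound the derivatives of $\Phi$. The key fact is that the \emph{Hilbert--Schmidt} norm of $\Phi'$ is at most $2R^2$. We also show that the controls we need to represent are piecewise analytic in time, so few coefficients describe them.
\item In Section~\ref{sec:search} we show that $\Phi$ is insensitive to white noise, although such noise has a very large $L^2$ norm. A noisy copy of the current guess is hard to distinguish from a noisy copy of the optimum. Applying $\Phi$ to it therefore halves the distance to the optimum with probability $e^{-O(R^4)}$. A grid search would instead be exponential in $\nc T$.
\item In Section~\ref{sec:local} we find $O(R^4)$ directions outside which $\Phi$ is locally a contraction, and we eliminate all other directions. The reduced objective is analytic, so $\Lambda^{O(R^4)}$ of its values determine it. This takes the place of the $\epsilon^{-7/4}$ ascent steps in \cite{he}.
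\item In Appendix~\ref{app:lower} we use a fixed-point argument to make $2^{\Omega(R)}$ different controls exactly tie for the optimum. A bias of order $\epsilon$ hidden in the observable then selects one of them. This makes the factors $2^{\Omega(R)}$ and $1/\epsilon$ multiply.
\end{itemize}

\paragraph*{Related work}
The closest results are \cite{he} and the earlier algorithm of Li and Wang \cite{liwang} for closed systems. Both combine quantum gradient estimation with a local ascent method. General quantum methods for noisy nonconvex optimization \cite{gong,sidford} also return stationary points. For example, \cite{sidford} obtains the rate $\epsilon^{-5/2}$ under mean-squared smoothness. Query-optimal Lindblad simulation is now available \cite{chen,wangye,kitchen}, but it does not change the exponents of $\epsilon$ in \eqref{eq:old}.

Control landscapes can contain traps \cite{pechen}. Global optimization is NP-hard for variational circuits \cite{bittel} and uncomputable for digitized control \cite{bondarpechen}. Marecek and Vala \cite{marecek} and Bondar et al.\ \cite{bondar} seek global optima by polynomial optimization, working with explicit matrices and a truncated expansion of the propagator. We share the use of polynomial optimization, but apply it to a number of variables that depends only on $R$. Classical surrogates for small patches of quantum landscapes are studied in \cite{lerch}. We know of no earlier algorithm that solves \eqref{eq:qoc} globally in time nearly linear in $1/\epsilon$.

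Several ingredients come from other areas. The view that a function is tractable when its set of gradients is small is due to Chatterjee and Dembo \cite{cd} and Eldan \cite{eldan}. Our change of Gaussian measure follows the proof of the dual Sudakov inequality \cite{lt}. The elimination step is a Lyapunov--Schmidt reduction, as in \cite{amann}, and the subspace is found by column sampling \cite{fkv}. Searching only a few important directions appears in \cite{vavasis,cartis}. The estimator behind Theorem~\ref{thm:sample} resembles the randomized series expansions of \cite{wan}.

\paragraph*{Open questions}
\begin{itemize}
\item Can $2^{O(R)}$ and $1/\epsilon$ be attained by one algorithm? What is the best exponent for the running time, between $R$ and $R^4$?
\item Does the exponential lower bound hold with one or two controls?
\item For rapidly mixing dynamics, can the horizon $T$ in the definition of $R$ be replaced by the mixing time?
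\end{itemize}

\section{Preliminaries}
\subsection{Notations}
For matrices, $\|\cdot\|$ and $\|\cdot\|_1$ are the spectral and trace norms. Superoperators carry the norm induced by the trace norm. Let $\Omega=[\nc]\times[0,1]$ with the uniform \emph{probability} measure. For functions on $\Omega$, $\|\cdot\|$ and $\|\cdot\|_1$ are the $L^2$ and $L^1$ norms, so $\|v\|_1\le\|v\|$. Controls are real unless we say otherwise.

We rescale time and amplitude by setting
\[
v(\beta,t)=2\nc T\,u_\beta(Tt),\qquad \cM_\beta=-\tfrac i2[\mu_\beta,\cdot\,].
\]
The state then evolves for $t\in[0,1]$ under
\[
\cL_v(t)=T\cL_0+\frac1{\nc}\sum_\beta v(\beta,t)\cM_\beta,\qquad \|\cM_\beta\|\le1,\qquad \|T\cL_0\|\le\tau:=2(m+1)T .
\]
Let $J(v)$ be the final expectation of $\Ob$, and put $\kappa=2R^2\ge2$. From now on we regard $f$ as a function of $v$:
\begin{equation}\label{eq:normal}
f(v)=J(v)-\frac{\|v\|^2}{2\kappa},\qquad \Phi:=\kappa\nabla J,\qquad \nabla f(v)=\frac{\Phi(v)-v}{\kappa}.
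\end{equation}
With $b=2\sqrt{\nc T}$ we have $\|v\|=b\|u\|$. The norms of $k$-th derivatives with respect to $u$ are therefore $b^k$ times those with respect to $v$.

We fix the parameters
\begin{equation}\label{eq:params}
d=\lceil46\kappa\rceil^2,\qquad r_0=\frac1{16\kappa},\qquad a=\frac{r_0}{8\sqrt d},\qquad N=\lceil C_0\kappa^5\tau\rceil,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Note that $a=\Theta(\kappa^{-2})$, $a\le r_0/700$ and $N=\tO(T)$.

Divide $[0,1]$ into $N$ equal cells. Let $W$ be the space of controls that are constant on each cell. Let $V\supseteq W$ be the space of controls that are polynomials of degree less than $q$ on each cell. We write $P_X$ for the orthogonal projection onto a subspace $X$.

Inside the lemmas, $\tO$ also hides factors polynomial in $q$ and in the logarithms of accuracies, failure probabilities and control norms. All of these are $\Lambda^{O(1)}$ in our applications. Classical data, including Gaussian samples and bases of subspaces, are kept to $\Lambda^{O(1)}$ bits. The maps involved have Lipschitz constants $\kappa^{O(1)}$, so rounding is absorbed in the stated accuracies.

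\subsection{Algorithmic tools}
\subsubsection{Block-encodings and simulation}
We use three known results.
\begin{itemize}
\item[(T1)] Sparse access to a matrix $A$ with $\|A\|\le1$ gives a unitary whose top-left block is within $\delta$ of $A/2$. This takes $O(s\log(s/\delta))$ queries and $\poly(n,s,\log(1/\delta))$ gates \cite[Lemma 48 and Theorem 30]{gslw}.
\item[(T2)] Suppose a Lindbladian is Lipschitz in time and is given by time-indexed block-encodings. Suppose the normalizations $\alpha_0$ of its Hamiltonian and $\alpha_j$ of its jump operators satisfy $\alpha_0+\frac12\sum_j\alpha_j^2\le\lambda$. Then a unitary dilation of its evolution for time $t$ can be implemented to error $\delta$ with $O(1+\lambda t)$ uses of the block-encodings and $\poly(n,m)(1+\lambda t)$ gates. These bounds omit factors poly-logarithmic in $\lambda t$, $1/\delta$ and the Lipschitz constant \cite[Corollary 1]{he}, \cite[Theorems 8.1 and 9.1]{chen}.
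\item[(T3)] The acceptance probability of a unitary circuit can be estimated to within $\delta$, with failure probability $\nu$, using the circuit and its inverse $O(\delta^{-1}\log(1/\nu))$ times \cite{bhmt}.
\end{itemize}
We choose $\nu$ in (T3) so that all its applications succeed together with probability at least $9/10$. The analysis treats them as successful.

\subsubsection{Optimization}
The classical part uses one result from real algebraic geometry \cite{renegar}, \cite[Chapter 13]{bpr}.
\begin{itemize}
\item[(T4)] Consider $k$ polynomial inequalities of degree at most $p$ in $d$ variables, with integer coefficients of at most $B$ bits, that define a subset of $[-1,1]^d$. Using $(2kp)^{O(d)}B^{O(1)}$ bit operations, one can decide whether the set is empty. If it is not, one can output a point within $2^{-B}$ of it at the same cost.
\end{itemize}
We also need a standard form of stable interpolation, proved in Appendix~\ref{app:interp}. It holds for every $d\ge1$.

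\begin{lemma}\label{lem:interp}
Let $\psi$ be holomorphic near the polydisc $\{x\in\mathbb C^d:|x_i|\le4\}$, real at real points, and bounded by $K\ge1$ on the polydisc. For $0<\eta<1$ there is $p=O(d^2+\log(K/\eta))$ with the following property. Suppose $\psi$ is known to within $\eta/(8\sqrt d(p+1)^{d+2})$ at the $(p+1)^d$ tensor Chebyshev nodes of $[-1,1]^d$. Then one can compute a polynomial $\hat\psi$, of degree at most $p$ in each variable and with rational coefficients of $\poly(p)$ bits, such that
\[
|\hat\psi-\psi|\le\eta\quad\text{and}\quad\|\nabla\hat\psi-\nabla\psi\|\le\eta\qquad\text{on }[-1,1]^d .
\]
The computation takes $(2p)^{O(d)}$ operations.
\end{lemma}

\section{Regularity of the control landscape}\label{sec:regularity}
\subsection{Bounds on the derivatives}
\begin{lemma}\label{lem:dyson}
For every real $c\in L^2(\Omega)$ there are symmetric functions $G^c_k:\Omega^k\to[-1,1]$ such that
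\begin{equation}\label{eq:dyson}
J(c+z)=\sum_{k\ge0}\frac1{k!}\int_{\Omega^k}G_k^c(\omega_1,\dots,\omega_k)\,z(\omega_1)\cdots z(\omega_k).
\end{equation}
This series extends $J$ and $\Phi$ holomorphically to complex controls. Moreover:
\begin{enumerate}
\item $|\Phi(c)|\le\kappa$ pointwise. The derivative $\Phi'(c)$ is self-adjoint, with $\|\Phi'(c)\|_{\mathrm{HS}}\le\kappa$ and $\|\Phi'(c)z\|\le\kappa\|z\|_1$.
\item $\|\Phi''(c)[z,z]\|\le\kappa\|z\|_1^2$ and $|\nabla^kJ(c)[z_1,\dots,z_k]|\le\prod_i\|z_i\|_1$.
\item For complex $z$, $|J(c+z)|\le e^{\|z\|_1}$ and $\|\Phi'(c+z)-\Phi'(c)\|\le\kappa(e^{\|z\|_1}-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal E(t,t')$ be the propagator of $\cL_c$ from time $t'$ to time $t$. Iterating Duhamel's formula gives \eqref{eq:dyson}, where for $\omega_i=(\beta_i,t_i)$ with $t_1<\dots<t_k$,
\begin{equation}\label{eq:kernel}
G_k^c=\tr\big[\Ob\,\mathcal E(1,t_k)\cM_{\beta_k}\mathcal E(t_k,t_{k-1})\cdots\cM_{\beta_1}\mathcal E(t_1,0)\rho_0\big].
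\end{equation}
Other orderings are defined by symmetry. Each map in \eqref{eq:kernel} preserves Hermiticity and does not increase the trace norm. Hence $G_k^c\in[-1,1]$.

The three items follow by differentiating \eqref{eq:dyson} term by term. In particular, $\Phi(c)=\kappa G_1^c$, and $\Phi'(c)$ is the integral operator with kernel $\kappa G_2^c$ on a probability space. The kernel of $\Phi'(c+z)-\Phi'(c)$ is bounded by $\kappa\sum_{k\ge1}\|z\|_1^k/k!$.
\end{proof}

On real controls, $\Phi$ is therefore $\kappa$-Lipschitz, $\|\nabla^2f\|\le1+1/\kappa\le2$, and
\begin{equation}\label{eq:taylor}
\|\Phi(c+z)-\Phi(c)-\Phi'(c)z\|\le\kappa\|z\|_1^2/2 .
\end{equation}
Also $\|\nabla^3J\|\le1$, which gives the constant $\varrho=b^3$ in the original variables.

\begin{lemma}\label{lem:opt}
The function $f$ attains its maximum $f^*$ at a control $v^*$ with $v^*=\Phi(v^*)$ and $\|v^*\|\le\min\{\kappa,2\sqrt\kappa\}$. If $f(v)\ge f^*-\eta$ for some $\eta>0$, then $\nabla^2f(v)\preceq\sqrt\eta\,I$.
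\end{lemma}
\begin{proof}
Since $|J|\le1$, the inequality $f(v)\ge f(0)$ implies $\|v\|^2\le4\kappa$. Each term of \eqref{eq:dyson} is weakly sequentially continuous, because its kernel is in $L^2$. The series converges uniformly on balls, and the norm is weakly lower semicontinuous. A weak limit $v^*$ of a maximizing sequence is thus a maximizer. It satisfies $v^*=\Phi(v^*)$ by \eqref{eq:normal}, and hence $\|v^*\|\le\kappa$.

For a unit vector $z$, the bound on $\nabla^4J$ gives
\[
2\eta\ge f(v+tz)+f(v-tz)-2f(v)\ge t^2\,\nabla^2f(v)[z,z]-t^4/12 .
\]
Take $t^2=4\sqrt\eta$.
\end{proof}

We fix one such maximizer $v^*$ for the rest of the paper.

\subsection{Regularity in time}
\begin{lemma}\label{lem:time}\leavevmode
\begin{enumerate}
\item If $\|v\|\le3\kappa$, then $\|(I-P_W)\Phi(v)\|\le a/(16\kappa)$.
\item If $v=w+\Phi(v)$ with $w\in W$ and $\|w\|\le4\kappa$, then $\|(I-P_V)v\|\le8\kappa2^{-q}$.
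\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho(t)$ be the state under the control $v$, and let $A(t)$ be $\Ob$ evolved backward from time $1$. Then
\[
\dot\rho=\cL_v\rho,\qquad \dot A=-\cL_v^{\mathsf T}A,\qquad \Phi(v)(\beta,t)=\kappa\tr[A(t)\cM_\beta\rho(t)].
\]
The transpose refers to the pairing $\tr(A\rho)$. We have $\|\rho(t)\|_1\le1$ and $\|A(t)\|\le1$.

(1) The time derivative of $\Phi(v)$ is $\kappa\tr[A(\cM_\beta\cL_v-\cL_v\cM_\beta)\rho]$. Its $L^2$ norm is at most $2\kappa(\tau+\|v\|)\le4\kappa^2\tau$. Poincar\'e's inequality on each cell gives
\[
\|(I-P_W)\Phi(v)\|\le4\kappa^2\tau/N\le4/(C_0\kappa^3).
\]
This is at most $a/(16\kappa)$ when $C_0$ is large.

(2) Fix a cell with midpoint $t_0$. On it, $w$ takes constant values $w_\beta$ with $\nc^{-1}\sum_\beta|w_\beta|\le\sqrt N\|w\|$. The pair $(\rho,A)$ solves the autonomous polynomial system
\[
\dot\rho=\mathcal G\rho,\qquad\dot A=-\mathcal G^{\mathsf T}A,\qquad
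\mathcal G=T\cL_0+\frac1{\nc}\sum_\beta\big(w_\beta+\kappa\tr[A\cM_\beta\rho]\big)\cM_\beta .
\]
Give pairs of complex matrices the norm $\max\{\|\rho\|_1,\|A\|\}$. On the ball of radius $2$,
\[
\|\mathcal G\|\le\tau+4\kappa\sqrt N+4\kappa<N/2,
\]
so the vector field has norm less than $N$ there. The solution has norm at most $1$ at $t_0$. By the Cauchy--Picard theorem, it extends holomorphically to $|t-t_0|\le1/N$ and stays in that ball.

Thus $\Phi(v)(\beta,\cdot)$ extends to this disc and is bounded by $4\kappa$ on it. The cell has half the radius of the disc. On the cell, the Taylor polynomial of degree $q-1$ therefore has error at most $4\kappa\sum_{j\ge q}2^{-j}=8\kappa2^{-q}$.
\end{proof}

\subsection{Estimating values and gradients}
\begin{lemma}\label{lem:estimate}
Let $v\in V$ be given by its coefficients, and let $0<\delta<1$.
\begin{enumerate}
\item $J(v)$ can be estimated to within $\delta$ using $\tO((T+\|v\|_1)/\delta)$ queries.
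\item A vector in $V$ within $\delta$ of $P_V\Phi(v)$ can be computed using $\tO(\nc T(T+\|v\|_1)/\delta)$ queries.
\end{enumerate}
The numbers of gates and classical operations obey the same bounds multiplied by $\poly(n,\nc,T)$.
\end{lemma}
\begin{proof}
(1) Let $P$ be a polynomial of degree less than $q$ on an interval. Its Legendre expansion gives $\max|P|^2\le q^2\operatorname{avg}P^2$, and hence $\max|P|\le q^2\operatorname{avg}|P|$.

On each cell, we block-encode $\cL_v(t)$ using (T1) and a linear combination of unitaries. The normalization is $O(\tau+\nc^{-1}\sum_\beta\max|v(\beta,\cdot)|)$, with the maximum taken over the cell. Multiplying by $1/N$ and summing over cells gives $O(\tau+q^2\|v\|_1)$.

Applying (T2) cell by cell prepares a purification of the final state, to error $\delta/4$, with $\tO(T+\|v\|_1)$ queries. The $\nc Nq$ coefficients of $v$ are built into the circuit, which costs only a polynomial factor in gates. A Hadamard test for $\Ob$, combined with (T3), completes the estimate.

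(2) Use the orthonormal basis of $V$ formed by Legendre polynomials supported on one cell and one index $\beta$. Each basis vector $\phi$ has $\|\phi\|_1\le\ell:=(\nc N)^{-1/2}$. The function $\psi(x)=J(v+x\phi/\ell)$ is bounded by $e^4$ for $|x|\le4$, and $\langle\Phi(v),\phi\rangle=\kappa\ell\,\psi'(0)$.

By Lemma~\ref{lem:interp} in one variable and part (1), we can estimate $\psi'(0)$ to within $\delta/(\kappa\sqrt q)$ using $\tO((T+\|v\|_1)/\delta)$ queries. Doing so for all $\nc Nq$ basis vectors gives total error at most $\delta$.
\end{proof}

Projecting the output of (2) onto $W$ estimates $P_W\Phi(v)$ to the same accuracy.

\section{Approaching the optimum with random pulses}\label{sec:search}
Let $\xi$ be a standard Gaussian vector in $W$. It is a discretized white noise, with $\E\|\xi\|^2=\nc N$. The following bound does not depend on this dimension.

\begin{lemma}[stability under noise]\label{lem:noise}
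For every $v$ and $0<\sigma\le1$, we have $\E\|\Phi(v+\sigma\xi)-\Phi(v)\|^2\le2\kappa^2\sigma^2$.
\end{lemma}
\begin{proof}
Apply the Gaussian Poincar\'e inequality to each coordinate of $\Phi(v+\sigma\xi)$ and sum. The total variance is at most $\sigma^2\sup\|\Phi'\|_{\mathrm{HS}}^2\le\kappa^2\sigma^2$.

For the mean, let $e_1,\dots,e_{\nc N}$ be the orthonormal basis of $W$ formed by indicator functions. Then $\sum_i\|e_i\|_1^2=1$. The heat equation gives
\[
\E\,\Phi(v+\sigma\xi)-\Phi(v)=\frac12\int_0^{\sigma^2}\sum_i\E\,\Phi''(v+\sqrt t\,\xi)[e_i,e_i]\,dt .
\]
By Lemma~\ref{lem:dyson}, this has norm at most $\kappa\sigma^2/2$. Adding its square to the variance proves the claim.
\end{proof}

The search starts with $c=0$ and $r=\kappa$. While $r>a/2$, it performs the following round.
\begin{enumerate}
\item Draw $y=c+\sigma\xi$ with $\sigma=r/(16\kappa)$. Abort if $\|y\|>\kappa+\sqrt{\nc N}$.
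\item Replace $c$ by a vector in $W$ within $r/8$ of $P_W\Phi(y)$. Then replace $r$ by $r/2$.
\end{enumerate}

\begin{proposition}\label{prop:search}
The search uses $\tO(\nc^{3/2}T^2)$ queries. Unless it aborts, it outputs $c\in W$ with $\|c\|\le2\kappa$. With probability at least $p_0=e^{-O(\kappa^2\log\kappa)}$, it outputs $c$ with $\|c-v^*\|\le a$.
\end{proposition}
\begin{proof}
There are $O(\log\kappa)$ rounds. Each costs $\tO(\nc T(T+\sqrt{\nc T}))$ queries by Lemma~\ref{lem:estimate}. The bound on $\|c\|$ follows from $\|\Phi(y)\|\le\kappa$.

Put $w^*=P_Wv^*$. Since $v^*=\Phi(v^*)$, Lemma~\ref{lem:time} gives $\|w^*-v^*\|\le a/(16\kappa)$. Initially $\|c-w^*\|\le r$. We show that each round preserves this inequality with probability at least $\frac14e^{-256\kappa^2}$.

Let $\pi_x$ be the law of $x+\sigma\xi$, and define
\[
\mathcal A=\big\{y\in W:\ \|\Phi(y)-\Phi(w^*)\|\le r/4,\ \ \|y-w^*\|\le2\sigma\sqrt{\nc N}\big\}.
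\]
Lemma~\ref{lem:noise} and Markov's inequality give $\pi_{w^*}(\mathcal A)\ge1-\frac18-\frac14\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
\pi_{w^*}(\mathcal A)^2\le\pi_c(\mathcal A)\int\Big(\frac{d\pi_{w^*}}{d\pi_c}\Big)^2d\pi_c
=\pi_c(\mathcal A)\,e^{\|c-w^*\|^2/\sigma^2}\le\pi_c(\mathcal A)\,e^{256\kappa^2}.
\]
So the sample $y$ lies in $\mathcal A$ with the claimed probability. In that case the round does not abort. Because $w^*=P_W\Phi(v^*)$, the new center $c'$ satisfies
\[
\|c'-w^*\|\le\frac r8+\|\Phi(y)-\Phi(w^*)\|+\kappa\|w^*-v^*\|\le\frac r8+\frac r4+\frac a{16}\le\frac r2 .
\]
If all rounds succeed, the final center has $\|c-w^*\|\le a/2$, and hence $\|c-v^*\|\le a$.
\end{proof}

\section{The Optimization Algorithm near a Center}\label{sec:local}
Throughout this section, $c\in W$ and $\|c\|\le2\kappa$. For a subspace $S\subseteq W$, we write $Q=I-P_S$ for the projection onto its complement in all of $L^2(\Omega)$.

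\subsection{Finding the important directions}
\begin{lemma}\label{lem:subspace}
Using $\tO(\nc T^2/\nu)$ queries, one can find a $d$-dimensional subspace $S\subseteq W$ such that $\|Q\Phi'(c)\|\le1/8$ with probability at least $1-\nu$.
\end{lemma}
\begin{proof}
Let $B=P_W\Phi'(c)P_W$. We first compare $B$ with $\Phi'(c)$. For a unit vector $z$ and $t=1/(64\kappa)$, apply \eqref{eq:taylor} to $tz$, and apply Lemma~\ref{lem:time}(1) at $c$ and $c+tz$. This gives
\[
\|(I-P_W)\Phi'(c)z\|\le\frac{\kappa t}2+\frac{2a}{16\kappa t}=\frac1{128}+8a\le\frac1{64}.
\]
Since $\Phi'(c)$ is self-adjoint, $\|\Phi'(c)-B\|\le1/32$.

Choose $i$ uniformly from $[\nc N]$, and let $\chi=\sqrt{\nc N}\,e_i$. Then $\|\chi\|_1=1$ and $\E\chi\chi^{\mathsf T}=P_W$. The vector $y=B\chi$ thus satisfies $\|y\|\le\kappa$ and $\E yy^{\mathsf T}=B^2$.

Take $M=\lceil2^{20}\kappa^4/\nu\rceil$ independent copies $y_j$. The average of the matrices $y_jy_j^{\mathsf T}$ has mean squared Hilbert--Schmidt distance at most $\kappa^4/M$ from $B^2$. It is therefore within $2^{-10}$ of $B^2$ with probability at least $1-\nu$.

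We approximate $y_j$ by $\hat y_j\in W$, an estimate of $P_W(\Phi(c+t'\chi_j)-\Phi(c))/t'$ with $t'=2^{-12}\kappa^{-2}$. By \eqref{eq:taylor} and Lemma~\ref{lem:estimate}, we can ensure $\|\hat y_j-y_j\|\le2^{-12}/\kappa$ with $\tO(\nc T^2)$ queries. Then $C=M^{-1}\sum_j\hat y_j\hat y_j^{\mathsf T}$ satisfies
\[
\|C-B^2\|\le2^{-9},\qquad\tr C\le4\kappa^2 .
\]
Let $S$ be spanned by $d$ leading eigenvectors of $C$. Then $\|QCQ\|\le4\kappa^2/d\le2^{-9}$, so $\|QB\|^2=\|QB^2Q\|\le2^{-8}$. Hence $\|Q\Phi'(c)\|\le1/16+1/32<1/8$.
\end{proof}

\subsection{Eliminating the other directions}
Call $(c,S)$ \emph{admissible} if $\dim S=d$ and
\begin{equation}\label{eq:adm}
\|Q\Phi'(c)\|\le1/8,\qquad\|Q(\Phi(c)-c)\|\le r_0/8 .
\end{equation}
Let $\mathcal B$ be the closed complex ball of radius $r_0$ about $c$. By Lemma~\ref{lem:dyson}(3), $\Phi'$ differs from $\Phi'(c)$ by at most $2\kappa r_0=1/8$ on $\mathcal B$. The first condition in \eqref{eq:adm} therefore makes $Q\Phi$ a $\frac14$-Lipschitz map on $\mathcal B$.

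Let $E:\mathbb R^d\to S$ be $a$ times an isometry, extended complex-linearly. Define
\[
\mathcal T_x(v)=P_Sc+Ex+Q\Phi(v).
\]

\begin{lemma}\label{lem:reduce}
Let $(c,S)$ be admissible. For $x$ in a neighborhood of the polydisc $\{|x_i|\le4\}$, the map $\mathcal T_x$ has a unique fixed point $U(x)\in\mathcal B$. The function $F(x)=f(U(x))$ is holomorphic, real at real points, and bounded by $5\kappa$. Moreover:
\begin{enumerate}
\item For real $x$, $\nabla f(U(x))\in S$ and $\|\nabla F(x)\|=a\|\nabla f(U(x))\|$.
\item If $\|c-v^*\|\le a$, then $v^*=U(x^*)$ for some $x^*\in[-1,1]^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the polydisc, $\|Ex\|\le4a\sqrt d=r_0/2$. For $v\in\mathcal B$,
\begin{equation}\label{eq:self}
\|\mathcal T_x(v)-c\|\le\|Ex\|+\|Q(\Phi(v)-\Phi(c))\|+\|Q(\Phi(c)-c)\|\le\tfrac78r_0 .
\end{equation}
So $\mathcal T_x$ is a contraction of $\mathcal B$, also for $x$ slightly outside the polydisc. Its iterates starting at $c$ are holomorphic in $x$, are real for real $x$, and converge uniformly. Their limit is $U(x)$.

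We extend the penalty to complex controls as $\int v^2/(2\kappa)$. Then $F$ is holomorphic, and $|F|\le e+(2\kappa+1)^2/(2\kappa)\le5\kappa$.

(1) The fixed-point equation gives $QU=Q\Phi(U)$, which says that $Q\nabla f(U)=0$. It also gives $P_SU(x)=P_Sc+Ex$. The chain rule now yields $\nabla F(x)=E^{\mathsf T}\nabla f(U(x))$.

(2) Let $x^*=E^{-1}P_S(v^*-c)$, so that $\|x^*\|\le1$. Then $v^*\in\mathcal B$ and $\mathcal T_{x^*}(v^*)=P_Sv^*+Qv^*=v^*$.
\end{proof}

\begin{lemma}\label{lem:computeU}
Let $(c,S)$ be admissible, $x\in[-1,1]^d$ and $0<\delta\le r_0/8$. Suppose $8\kappa2^{-q}\le\delta/4$. Using $\tO(\nc T^2/\delta)$ queries, one can compute $\hat U\in V$ with
\[
\|\hat U-U(x)\|\le\delta,\qquad|f(\hat U)-F(x)|\le\delta^2 .
\]
\end{lemma}
\begin{proof}
Write $U=U(x)$. We have $U=w+\Phi(U)$ with $w=P_Sc+Ex-P_S\Phi(U)\in W$ and $\|w\|\le4\kappa$. Lemma~\ref{lem:time}(2) gives $\|(I-P_V)U\|\le\delta/4$.

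Start at $v_0=c$ and set $v_{j+1}=P_Sc+Ex+Q\hat\Phi_j$, where $\hat\Phi_j\in V$ is within $\delta/4$ of $P_V\Phi(v_j)$. Since $S\subseteq V$, the projections $P_V$ and $Q$ commute. So $v_{j+1}$ is within $\delta/4$ of $P_V\mathcal T_x(v_j)$. By \eqref{eq:self} and $c\in V$, all iterates stay in $\mathcal B$. Furthermore,
\[
\|v_{j+1}-U\|\le\tfrac14\|v_j-U\|+\delta/2 .
\]
After $O(\log(1/\delta))$ steps we obtain $\hat U$ with $\|\hat U-U\|\le\delta$.

By construction $P_S\hat U=P_SU$, so $\hat U-U$ is orthogonal to $\nabla f(U)$. The bound $\|\nabla^2f\|\le2$ then gives $|f(\hat U)-f(U)|\le\delta^2$.
\end{proof}

\subsection{Maximizing the reduced function}
\begin{proposition}\label{prop:local}
Let $(c,S)$ be admissible and $0<\eta\le1/2$, with $\log(1/\eta)=O(\Lambda)$. There is a procedure that uses
\[
\Lambda^{O(R^4)}\,\tO\big(T/\eta+\nc T^2/\sqrt\eta\big)
\]
queries and either reports failure or outputs $v\in V$ with $\|v\|\le3\kappa$. If $\|c-v^*\|\le a$, it does not report failure, and $f(v)\ge f^*-\eta/2$.

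With $\tO(\nc T^2/\eta)$ further queries, every output also satisfies $\|\nabla f(v)\|\le\eta$, whether or not $c$ is close to $v^*$. Gates and classical operations number $\Lambda^{O(R^4)}\poly(n,\nc,T,m,s)/\eta$.
\end{proposition}
\begin{proof}
Put $\eta'=a\eta/16$ and apply Lemma~\ref{lem:interp} to $F$ with accuracy $\eta'$. Here $d=O(R^4)$ and $p=\Lambda^{O(1)}$. We therefore need $\Lambda^{O(R^4)}$ values of $F$, each to an accuracy $\delta=\eta/\Lambda^{O(R^4)}$.

To obtain one value, compute $\hat U$ by Lemma~\ref{lem:computeU} with accuracy $\min\{\sqrt{\delta/2},r_0/8\}$. Then estimate $J(\hat U)$ to within $\delta/2$ and subtract the penalty. This costs $\tO(T/\delta+\nc T^2/\sqrt\delta)$ queries. A degree $q=\Lambda^{O(1)}$ suffices for all accuracies in this proof.

Let $\hat F$ be the resulting polynomial, and define
\[
\mathcal X=\{x\in[-1,1]^d:\|\nabla\hat F(x)\|^2\le\eta'^2\}.
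\]
Report failure if $\mathcal X$ is empty. Otherwise, use (T4) and bisection on the value of $\hat F$ to approximate a point $\tilde x\in\mathcal X$ with $\hat F(\tilde x)\ge\max_{\mathcal X}\hat F-\eta'$. There are $O(d)$ inequalities of degree $O(pd)$, so this takes $\Lambda^{O(R^4)}$ operations.

By Lemma~\ref{lem:reduce}(1),
\[
\|\nabla f(U(\tilde x))\|=\|\nabla F(\tilde x)\|/a\le2\eta'/a=\eta/8 .
\]
If $\|c-v^*\|\le a$, then $F(x^*)=f^*$ and $\nabla F(x^*)=0$. Hence $x^*\in\mathcal X$ and $F(\tilde x)\ge f^*-3\eta'\ge f^*-\eta/8$.

Cauchy's estimates show that $F$ and $\nabla F$ are $\kappa^{O(1)}$-Lipschitz on the cube. We may thus replace $\tilde x$ by a rational point of the cube for which the last two bounds hold with $\eta/4$ in place of $\eta/8$.

Finally, output the vector $\hat U$ that Lemma~\ref{lem:computeU} gives at this point. Accuracy $\min\{\sqrt\eta/2,r_0/8\}$ loses at most $\eta/4$ in value. Accuracy $\min\{\eta/4,r_0/8\}$ also changes the gradient by at most $\eta/2$.
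\end{proof}

\section{Proof of Main Theorem}
Algorithm~\ref{alg:main} combines the preceding sections. Its parameters are those of \eqref{eq:params}, and $p_0$ comes from Proposition~\ref{prop:search}.

\begin{algorithm}
\caption{Global control of an open quantum system, with tolerance $\eta$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $k_{\max}=\lceil3/p_0\rceil$ and $\nu=1/(10k_{\max})$.
\For{$k=1,\dots,k_{\max}$}
\State Find a center $c$ by Proposition~\ref{prop:search}. If the search aborts, skip this trial.
\State Find $S$ by Lemma~\ref{lem:subspace} with failure probability $\nu$.
\State Estimate $Q(\Phi(c)-c)$ to within $r_0/32$. If the estimate has norm above $r_0/16$, skip this trial.
\State Run Proposition~\ref{prop:local}. If it outputs $v$, estimate $f(v)$ to within $\eta/4$ and record $v$.
\EndFor
\State Return the recorded control with the largest estimate, or $0$ if there is none.
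\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Line 5 is implemented by estimating $P_W\Phi(c)$ to within $r_0/64$. This suffices because $\|(I-P_W)\Phi(c)\|\le r_0/64$ by Lemma~\ref{lem:time}(1).

With probability at least $1-\frac1{10}-\frac1{10}-e^{-3}>\frac23$, three things hold:
\begin{itemize}
\item all amplitude estimates are accurate;
\item every subspace found in line 4 satisfies $\|Q\Phi'(c)\|\le1/8$;
\item some trial finds a center with $\|c-v^*\|\le a$.
\end{itemize}
Assume that they do. Every pair that passes line 5 has $\|Q(\Phi(c)-c)\|\le3r_0/32$, so it is admissible. A center with $\|c-v^*\|\le a$ passes the test, because $v^*=\Phi(v^*)$ gives
\[
\|Q(\Phi(c)-c)\|\le\|Q(\Phi(c)-\Phi(v^*))\|+\|v^*-c\|\le5a/4\le r_0/32 .
\]
By Proposition~\ref{prop:local}, that trial records a control of value at least $f^*-\eta/2$. The returned control $v$ therefore satisfies $f(v)\ge f^*-\eta$.

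We have $k_{\max}=e^{O(\kappa^2\log\kappa)}\le\Lambda^{O(R^4)}$. Adding the costs of lines 3--6 over all trials gives
\[
\Lambda^{O(R^4)}\,\tO\big(T/\eta+\nc^{3/2}T^2/\sqrt\eta\big)
\]
queries. Taking $\eta=\epsilon$ proves the first item.

For the second item, take $\eta=\epsilon/b$ and use the gradient guarantee of Proposition~\ref{prop:local}. Every recorded control then has $\|\nabla f\|\le\eta$. The returned one also has $\nabla^2f\preceq\sqrt\eta\,I$ by Lemma~\ref{lem:opt}. In the original variables these bounds read
\[
\|\nabla f(u)\|\le b\eta=\epsilon,\qquad\nabla^2f(u)\preceq b^2\sqrt\eta\,I=\sqrt{\varrho\epsilon}\,I .
\]
The further queries number $k_{\max}\,\tO(\nc T^2b/\epsilon)$. Since $b=2\sqrt{\nc T}$, the total is $\Lambda^{O(R^4)}\tO(\nc^{3/2}T^{5/2}/\epsilon)$.

The bounds on gates and classical operations follow from Lemma~\ref{lem:estimate} and Proposition~\ref{prop:local}. The remaining classical work is Gaussian sampling and linear algebra in dimension $\nc Nq$.
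\end{proof}

The functions $f$, $\nabla f$ and $\nabla^2f$ are continuous on $L^2$. If a smooth pulse is required, one can run the algorithm with $\epsilon/2$ and mollify its output.

\appendix
\section{Stable interpolation}\label{app:interp}
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\psi_p$ be the Taylor series of $\psi$ truncated to degree at most $p$ in each variable. The coefficient of $x^{\mathbf k}$ has modulus at most $K4^{-|\mathbf k|}$. Hence
\[
|\psi-\psi_p|\le\zeta:=Kd\,2^{d-p}
\]
on the polydisc of radius $2$. By Cauchy's estimate, each partial derivative of $\psi-\psi_p$ is at most $\zeta$ in modulus on $[-1,1]^d$.

Let $\delta$ be the error allowed in the data, and let $\tilde\psi$ interpolate the data. Then $\tilde\psi-\psi_p$ interpolates values of modulus at most $\zeta+\delta$. The Lebesgue constant of $p+1$ Chebyshev nodes is at most $p+1$, so
\[
|\tilde\psi-\psi_p|\le(p+1)^d(\zeta+\delta)
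\]
on the cube. Markov's inequality for polynomials bounds each partial derivative by $p^2$ times this quantity.

The errors of $\tilde\psi$ in value and in gradient are thus at most $2\sqrt d(p+1)^{d+2}(\zeta+\delta)$. A suitable $p=\Theta(d^2+\log(K/\eta))$ makes $\zeta\le\delta$, and both errors are then at most $\eta/2$. Computing the coefficients to $\poly(p)$ bits adds at most $\eta/2$.
\end{proof}

\section{Query Lower Bounds}\label{app:lower}
We use the following case of the adversary method \cite{ambainis}. Suppose yes-inputs are related to no-inputs so that related inputs differ in exactly one bit. If each no-input has at least $m_0$ partners and each yes-input has at least $m_1$, then deciding the problem needs $\Omega(\sqrt{m_0m_1})$ quantum queries.

Consider a Boolean table $(x_{z,i})$ with rows indexed by a set $Z$ and with an even number $M$ of columns. In a no-input, every row has $M/2$ ones. In a yes-input, one \emph{marked} row has $M/2+1$ ones and the others have $M/2$. Relate two inputs if they differ in one bit. Then $m_0=|Z|M/2$ and $m_1=M/2+1$, so deciding this problem needs
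\begin{equation}\label{eq:adv}
\Omega\big(M\sqrt{|Z|}\big)
\end{equation}
queries. Below, $M$ is the power of two with $1/(16\epsilon)\le M<1/(8\epsilon)$. We work in the original variables $u$, with $H_0=0$ and no jump operators.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
\emph{The dynamics.} Let $k=\lfloor R/100\rfloor$. A tree register has one basis state for each word over $\{1,2,3\}$ of length at most $k$ with no two adjacent letters equal. Let $Z$ be the set of such words of length exactly $k$. Then $|Z|\ge2^k$.

For each letter $j$, define an involution $X_j$ of the basis. It deletes the last letter of a word if that letter is $j$. Otherwise it appends $j$, unless the word has length $k$, in which case it does nothing. Unused basis states are left fixed.

The system has two tree registers, which start at the empty word. It also has an index register, which starts in the uniform superposition over $[M]$. For each $j$, we set $g=\lfloor\nc/3\rfloor\ge\nc/5$ of the control operators equal to $(X_j\otimes I+I\otimes X_j)/2$. The remaining control operators are zero.

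The two tree registers evolve independently under the same unitary. Let $p_z(u)$ be the final probability of the word $z$ in one register, and put $w_z(u)=p_z(u)^2$.

Every $z\in Z$ can be reached with certainty. Apply its letters in order, each for time $T/k$, with amplitude $\pi k/(gT)$ on the corresponding $g$ controls. Each step applies $e^{-i\pi X_j/2}=-iX_j$ to both registers. The penalty is
\begin{equation}\label{eq:reach}
\frac{\alpha\pi^2k^2}{gT}\le\frac{5\pi^2k^2}{R^2}\le\frac1{200}.
\end{equation}

\emph{Making all words tie.} For weights $o\in\mathbb R^Z$, define
\[
f_o(u)=\sum_{z\in Z}o_zw_z(u)-\alpha\|u\|^2,\qquad
\mathcal C_z=\{u:w_z(u)\ge3/4\},\qquad
h_z(o)=\sup_{u\in\mathcal C_z}f_o(u).
\]
The sets $\mathcal C_z$ are nonempty and disjoint. Consider the map $\Gamma:\mathbb R^Z\to\mathbb R^Z$ given by
\[
\Gamma(o)_z=\tfrac12+o_z-h_z(o)
=\tfrac12+\inf_{u\in\mathcal C_z}\Big[o_z(1-w_z)-\sum_{z'\ne z}o_{z'}w_{z'}+\alpha\|u\|^2\Big].
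\]
Inside the bracket, the absolute values of the coefficients of $o$ sum to at most $2(1-w_z)\le1/2$. So $\Gamma$ is $\frac12$-Lipschitz in the maximum norm.

At the constant vector $1/2$, the bracket is nonnegative, and its infimum is at most $1/200$ by \eqref{eq:reach}. Hence $\Gamma$ has a fixed point $o$ with
\[
|o_z-\tfrac12|\le\tfrac1{100},\qquad h_z(o)=\tfrac12\qquad\text{for all }z\in Z .
\]
This vector does not depend on the table.

\emph{The observable.} Let
\[
\Ob=\sum_{z\in Z}\sum_{i=1}^M\Big(o_z+\frac{x_{z,i}}2-\frac14\Big)|z,z,i\rangle\langle z,z,i| .
\]
It has norm at most one, and a query to it costs $O(1)$ queries to the table. If the row $z^*$ is marked, the objective is
\[
f=f_o+\gamma w_{z^*},\qquad\gamma=\frac1{2M}\in(4\epsilon,8\epsilon].
\]
Its maximum is at least $\frac12+\frac34\gamma$. On each $\mathcal C_z$ with $z\ne z^*$, it is at most $\frac12+\frac14\gamma$.

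Let $u$ be $2\epsilon$-optimal. Then $f(u)>\frac12+\frac14\gamma$. All weights in $f$ are at most $0.52$, so
\[
\max_{z\in Z}p_z(u)\ge\sum_{z\in Z}w_z(u)\ge25/26 .
\]
Thus $u$ lies in some $\mathcal C_z$, and this $z$ must be $z^*$. We allowed $2\epsilon$ rather than $\epsilon$ so that the weights $o_z$ can be rounded to within $\epsilon/2$ in the actual instance.

The numbers $p_z(u)$ can be computed without queries. So an algorithm for global control reveals the marked row, if there is one. Reading that row with $M$ more queries decides the table problem. For $R\ge R_0$, these $M$ queries are at most half of the bound \eqref{eq:adv}. The algorithm therefore needs $\Omega(M\sqrt{|Z|})=\Omega(2^{R/200}/\epsilon)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Use a table with one row. The system consists of a qubit in the state $|0\rangle$ and the index register as above. With Pauli matrices $X$ and $Y$, let
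\[
\mu_1=\tfrac14Y\otimes I,\qquad\Ob=X\otimes\operatorname{diag}(2x_i-1).
\]
Write $\bar x\in\{0,2/M\}$ for the mean of $2x_i-1$, and put $\theta=\int_0^2u$. Then $f(u)=\bar x\sin(\theta/2)-\|u\|^2$, and
\[
\nabla f(u)(t)=\tfrac12\bar x\cos(\theta/2)-2u(t).
\]
If $\|\nabla f(u)\|\le\epsilon$, integration over $[0,2]$ gives $|\bar x\cos(\theta/2)-2\theta|\le\sqrt2\epsilon$. Hence $|\theta|\le1$, and $2\theta/\cos(\theta/2)$ is within $2\epsilon$ of $\bar x$. Since $2/M>16\epsilon$, this decides the table problem. The bound \eqref{eq:adv} gives $\Omega(1/\epsilon)$ queries.
\end{proof}

\section{Matching the exponent of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We sample the terms of \eqref{eq:dyson} at $c=0$. The same samples will estimate $J$ at every candidate control.

\emph{Sampling a kernel.} Prepare an ancilla in $|+\rangle$, and use it to control the block-encoding of $\mu_\beta/2$ from (T1). Measure the ancilla in the $Y$ basis and measure the block-encoding ancillas. Assign the score $\pm1$ according to the $Y$ outcome if the block-encoding ancillas are all zero, and assign the score $0$ otherwise. The Kraus operators of the two nonzero scores are $K_\pm=(I\mp i\mu_\beta/2)/2$, and
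\[
K_+\rho K_+^\dagger-K_-\rho K_-^\dagger=\tfrac12\cM_\beta\rho .
\]
Given $\omega_1,\dots,\omega_k\in\Omega$, run the uncontrolled evolution and insert this measurement at the specified times and indices. Finish with a Hadamard test for $\Ob/2$. By \eqref{eq:kernel}, the product $Z\in[-1,1]$ of all scores has mean $2^{-k-1}G_k^0(\omega_1,\dots,\omega_k)$. One run costs $\tO(T+k)$ queries.

\emph{The estimator.} Draw $k$ from the Poisson distribution with mean $\lambda=6R$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $\Omega$. For any control $v$, define
\[
Y(v)=2e^\lambda Z\prod_{i=1}^k\frac{2v(\omega_i)}\lambda .
\]
Then $\E Y(v)=J(v)$ by \eqref{eq:dyson}. If $\|v\|^2\le4\kappa=8R^2$, we also have
\[
\E Y(v)^2\le4e^{2\lambda}\,\E\Big(\frac{4\|v\|^2}{\lambda^2}\Big)^k=4\exp\Big(\lambda+\frac{4\|v\|^2}\lambda\Big)\le4e^{12R}.
\]

\emph{Optimization.} Choose $q=O(\log(\kappa/\epsilon))$ with $8\kappa2^{-q}\le\epsilon/12$. Let $\mathcal N$ be an $\epsilon/12$-net inside the ball of radius $2\sqrt\kappa$ in $V$, with
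\[
\log|\mathcal N|=O(\nc Nq\log(\kappa/\epsilon))=\tO(\nc T).
\]
The function $f$ is $3$-Lipschitz on the ball of radius $2\sqrt\kappa$ in $L^2$. By Lemma~\ref{lem:opt} and Lemma~\ref{lem:time}(2) with $w=0$, some point of $\mathcal N$ is within $\epsilon/6$ of $v^*$. That point is $\epsilon/2$-optimal.

Take $O(e^{12R}\epsilon^{-2}\log|\mathcal N|)$ runs. The median-of-means estimator and a union bound give the values of $J$ on all of $\mathcal N$ to within $\epsilon/4$, with probability at least $9/10$. The point with the largest estimated objective is then $\epsilon$-optimal.

We implement each run accurately enough that the total variation error over all runs is at most $1/10$. This costs only logarithmic factors. The expected number of queries is $2^{O(R)}\tO(\nc T^2/\epsilon^2)$. Stopping at ten times the expectation adds at most $1/10$ to the failure probability.
\end{proof}

\section{Control toward a target state}
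\begin{proof}[Proof of Corollary~\ref{cor:target}]
Use three registers with initial state $\rho_0\otimes\rho_0\otimes\bar\rho$. Let $\mathrm{SWAP}_{ij}$ exchange registers $i$ and $j$, and put $\Ob'=(2\,\mathrm{SWAP}_{13}-\mathrm{SWAP}_{12})/3$. Then $\|\Ob'\|\le1$, and
\[
\|\rho-\bar\rho\|_F^2=\tr\bar\rho^2-3\tr\big[\Ob'(\rho\otimes\rho\otimes\bar\rho)\big].
\]
Evolve each of the first two registers under \eqref{eq:lindblad} at half speed, for time $T'=2T$, with the common control $u'(t)=u(t/2)$. The drift Hamiltonian is $(H_0\otimes I+I\otimes H_0)/2$, and the control operators are formed in the same way. The jump operators are $L_j/\sqrt2$ on either register.

All these operators have norm at most one. Their block-encodings, which are all the algorithm uses, follow from those of the original operators.

Let $f'$ be the objective \eqref{eq:qoc} of this system with penalty weight $\alpha'=\alpha/6$. The target-state objective equals $\tr\bar\rho^2-3f'(u')$, and the new area parameter is $R'=\sqrt{12}\,R$. Apply the first item of Theorem~\ref{thm:main} with tolerance $\epsilon/3$.
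\end{proof}

\end{document}
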